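# Sharp Limits to Bias Correction in High-Frequency Event Study Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the separable event study model of Casini and McCloskey (2024), OLS estimates a weighted average of marginal causal effects with a bias of order $\sigma^{-2}$, where $\sigma^2$ is the variance of the policy shock relative to the background noise. We ask whether non-normality of the shock can remove this bias in a sample of $T$ i.i.d. announcements. For Student $t$ shocks with finite variance it cannot. At every $\sigma$, we construct two observationally equivalent models whose biases have opposite signs and exceed 97% of the worst-case bound. We then let $\sigma\to\infty$ and consider nearly linear models with a regular, positive shock density and bounded eighth moments of the noise. Even if the density is known, the bias-aware interval around OLS is asymptotically the shortest fixed-length interval as long as $T=o(\sigma^6)$. The exponent is sharp. Under a rank condition, which mixtures of two normals with unequal variances satisfy, the minimax rate for $T\le\sigma^8$ is $\sigma^{-1}T^{-1/2}+\min\{\sigma^{-2},\sigma^{-1}T^{-1/6}\}$. Finally, a uniformly valid interval can have length $o_{\mathbb P}(\sigma^{-2})$ under exogeneity if and only if $T/\sigma^4\to\infty$ and the shock is neither normal nor generalized logistic.

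## 1 Introduction

High-frequency event studies measure the effect of a policy by regressing an outcome on the policy surprise observed around an announcement. Casini and McCloskey (2024), henceforth CM, showed why this can work despite simultaneity, omitted variables and nonlinearity. Suppose the policy shock enters separably and its variance is $\sigma^2$ times that of the background noise. With $T$ announcements, OLS then estimates a weighted average of marginal causal effects (MCEs) with a bias of order $\sigma^{-2}$. CM bound this bias and, for $T=O(\sigma^2)$, widen the confidence interval to allow for it.

There is a natural reason to expect that one can do better. The bound uses only second moments, whereas the model makes the shock fully independent of the noise. In linear models, independence and non-normality identify the slope without instruments [Reiersøl (1950); Lewbel, Schennach and Zhang (2024)], and monetary policy surprises are far from normal [Jarociński (2024)]. In this paper we determine how much this information is worth once the response may be slightly nonlinear, as CM allow.

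We first give an exact example. Let the shock be Student $t$ with any number of degrees of freedom above two. For every $\sigma$, there are a linear model and a nonlinear model that generate the same data and have opposite biases. Each bias equals CM's bound whenever the assumed bound on the background correlation is at most 0.97. In that case no sample size allows the bound to be tightened.

We then consider all positive shock densities that satisfy a smoothness condition, with moment bounds on the shock, the noise and the nonlinear part of the response. Here we prove three results.

- When the nonlinear part is asymptotically small, CM's interval is the shortest fixed-length interval, including the constant, for all $T=o(\sigma^6)$.
- Under a rank condition on the density, the exponent six is exact. A new estimator removes the leading bias once $T/\sigma^6\to\infty$, and it attains the minimax rate up to $T=\sigma^8$.
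- The magnitude of the bias is easier to learn than its sign. A valid interval can be of smaller order than the bias bound under exogeneity exactly when $T/\sigma^4\to\infty$ and the shock is neither normal nor generalized logistic.

The exponents have a simple source. Let $\gamma$ be the covariance between the background noise in the outcome and in the policy variable. Endogeneity shifts the conditional mean of the outcome by a term proportional to $\gamma/\sigma$, but a nonlinear response can imitate that shift. What it generally cannot imitate is a term $(\gamma/\sigma)^2$ in the conditional variance and a term $(\gamma/\sigma)^3$ in the conditional third cumulant. Only the second of these carries the sign of $\gamma$, and detecting it takes of order $\sigma^6$ observations.

Our results concern CM's estimand. Like their bias bound, the results take nothing from non-announcement windows beyond marginal information about the noise. Assuming that the background covariance is the same in those windows leads to a different method [Rigobon and Sack (2004)].

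Section 2 presents the model, the example and related work. Section 3 establishes the optimality of OLS. Section 4 studies estimation of the bias and adaptive inference. Section 5 discusses empirical magnitudes and Section 6 concludes. All proofs are in the appendix.

## 2 Limits to Identification in High-Frequency Event Studies

### 2.1 Event Study Design

We observe an outcome $Y_t$ and a policy variable $D_t$ at announcements $t=1,\dots,T$, where

$$Y_t=m(D_t)+U_t,\qquad D_t=\sigma e_t+V_t. \tag{2.1}$$

Here $\sigma e_t$ is the policy shock and $(U_t,V_t)$ is the background noise. We omit $t$ when no confusion can arise. Fix $\rho\in(0,1]$.

**Assumption 1.** (Separable model)

(i) The vectors $(e_t,U_t,V_t)$ are i.i.d. with mean zero. The shock $e$ has density $p$ and unit variance, and is independent of $(U,V)$.

(ii) $\mathbb EU^2\le1$ and $\mathbb EV^2\le1$, and $\gamma=\mathbb E(UV)$ satisfies $|\gamma|\le\rho(\mathbb EU^2\,\mathbb EV^2)^{1/2}$.

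(iii) $m$ has a bounded, continuous derivative.

This is the i.i.d. case of CM's model. In their notation, $m=\varphi_{Y,D}$, $U=\varphi_{Y,u}$, $\sigma e=g_{D,e}$, $V=g_{D,u}$ and $\rho=\rho_{\max}$. Units are chosen so that the bounds on the background variances equal one.

With $\sigma_D^2=\mathrm{Var}(D)$, the causal estimand is

$$\theta=\frac{\mathrm{Cov}(m(D),D)}{\sigma_D^2}=\int m'(x)\,\frac{\mathrm{Cov}(\mathbf 1\{D\ge x\},D)}{\sigma_D^2}\,dx. \tag{2.2}$$

The weights on the MCEs $m'(x)$ are nonnegative and integrate to one. We do not impose CM's bounded support condition, which (2.2) does not need [Kolesár and Plagborg-Møller (2025), Proposition 1].

Let $\widehat\beta_{\rm ES}$ be the OLS slope of $Y$ on $D$ with an intercept. Its population counterpart satisfies

$$\beta_{\rm ES}-\theta=\gamma/\sigma_D^2,\qquad |\beta_{\rm ES}-\theta|\le\rho/\sigma_D^2. \tag{2.3}$$

The inequality is CM's worst-case bias bound.

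### 2.2 Identification Results

Let $\psi'$ be the trigamma function and define

$$\rho_\nu=\left(\frac{2(\nu+2)}{(\nu+1)^2\,\psi'((\nu+1)/2)}\right)^{1/2}.$$

**Theorem 1.** *Let $p$ be the standardized Student $t$ density with $\nu>2$ degrees of freedom. Then*

$$\rho_\nu>1-\frac1{3(\nu+1)(\nu+2)}>0.97.$$

*For every $\sigma>0$, $b\in\mathbb R$ and $\rho\le\rho_\nu$, there are two models satisfying Assumption 1 such that:*

*(i) they have the same distribution of $(D,Y)$ and the same unit-variance marginal distributions of $U$ and $V$;*

*(ii) in the first, $m(d)=bd$ and $\theta=\beta_{\rm ES}-\rho/\sigma_D^2$;*

*(iii) in the second, $\sup_d|m'(d)-b|\le C_\nu\sigma^{-2}$ and $\theta=\beta_{\rm ES}+\rho/\sigma_D^2$.*

Both endpoints of CM's bound therefore belong to the identified set of a single distribution of the data. This remains so for a researcher who knows $\sigma$ and the marginal laws of all three unobservables. Moreover, any estimator that is consistent in the linear model has exactly twice the bias of OLS in the second model.

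### 2.3 Relation to the Literature

The closest negative results are those of Kolesár and Plagborg-Møller (2025). They show that independence and non-normality have essentially no identifying power when the structural function is unrestricted. They also show that slight nonlinearity can defeat procedures built on linearity. Our lower bounds hold within the separable model, allow the shock density to be known, and apply to every procedure. Section 4 shows that non-normality does have identifying power in this model, and at which sample sizes.

Optimal bias-aware inference is developed by Donoho (1994) for convex Gaussian models and by Armstrong and Kolesár (2021) for approximate moment conditions. Freeman (2026) bounds the power of honest tests when suitable pairs of indistinguishable models exist. Under the independence restriction in (2.1), whether such pairs exist is the question to be settled.

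Several ingredients come from elsewhere. Small-noise expansions in derivatives of a density appear in Chesher (1991). For normal noise, the link between conditional cumulants and the log density is Tweedie's formula [Efron (2011)]. Janzing, Peters, Mooij and Schölkopf (2009) use conditional moments to study confounding in a small-noise limit. The cancellation in Lemma A.1 is the one that gives the leapfrog integrator a third-order energy error [Neal (2011)] and underlies the scaling of Langevin samplers [Roberts and Rosenthal (1998)].

Finally, Zhang and Hyvärinen (2009) found normal and generalized logistic errors among the cases in which an additive noise model can be reversed. The logistic example in the proof of Theorem 4 is an instance of their phenomenon, written with a conditionally specified density of the kind studied by Arnold, Castillo and Sarabia (1999). Student errors are not on their list, and Theorem 1 rests on a different symmetry.

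## 3 Optimality of the OLS Event Study Estimator

From now on $T\to\infty$ and $\sigma=\sigma_T\to\infty$, while $p$ is fixed. Let $X=D/\sigma$ and $s=p'/p$. The nonlinear part of the response is $r(D)=m(D)-\mathbb Em(D)-\theta D$.

**Assumption 2.** (Regular shock density) The density $p$ is positive on $\mathbb R$ and has bounded derivatives of every order. The functions $s'$ and $s''$ are bounded, and $\mathbb Ee^4<\infty$.

Examples are the normal density, the logistic density and Student densities with $\nu>4$.

**Assumption 3.** (Moments and nonlinearity) $\mathbb EU^8\le L$, $\mathbb EV^8\le L$, $\sup|m'|\le L$ and $\mathbb E[(1+X^2)r(D)^2]\le\delta_T$. Here $L\ge105$ is fixed, and $\delta_T$ is a bounded sequence with $\sigma^2\delta_T\to\infty$.

The number 105 is the eighth moment of a standard normal variable. The bound $\delta_T$ keeps the nonlinear part no larger in order than the noise, which gives OLS the sampling error $\sigma^{-1}T^{-1/2}$ found by CM. Our lower bounds hold a fortiori without this restriction.

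Let $\mathcal M_T$ be the set of models that satisfy Assumptions 1 and 3 for the given $p$ and $\sigma$. Fix $a\in(0,1/2)$.

**Definition 1.** The minimax error $R_T$ is the infimum of all $\ell$ for which some estimator $\widehat\theta$ satisfies $\mathbb P(|\widehat\theta-\theta|\le\ell)\ge1-a$ in every model of $\mathcal M_T$. The estimator may use $p$ and $\sigma$.

Thus $R_T$ is the smallest half-length of a valid fixed-length interval. For $\mathcal Z\sim\mathcal N(0,1)$, let $\mathrm{cv}(B)$ solve $\mathbb P(|\mathcal Z+B|\le\mathrm{cv}(B))=1-a$, and set

$$B_T=\frac{\rho\sqrt T}{\sigma},\qquad \ell_T=\frac{\mathrm{cv}(B_T)}{\sigma\sqrt T}.$$

Asymptotically, $\ell_T$ is the half-length of CM's bias-aware interval when the background variances equal one and the nonlinear part vanishes. If $T/\sigma^2\to\infty$, then $\ell_T\sim\rho/\sigma^2$.

**Theorem 2.** *Let Assumptions 1–3 hold.*

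*(i) If $T/\sigma^6\to0$, then $R_T\ge(1-o(1))\ell_T$.*

*(ii) Suppose $\delta_T\to0$ or $T/\sigma^2\to\infty$. For every $\varepsilon>0$ and all large $T$, the interval $[\widehat\beta_{\rm ES}\pm(1+\varepsilon)\ell_T]$ covers $\theta$ with probability at least $1-a$ throughout $\mathcal M_T$.*

*(iii) There is $c>0$ such that $R_T\ge c\min\{\sigma^{-2},\sigma^{-1}T^{-1/6}\}$ for all large $T$.*

Under the conditions of (i) and (ii), $R_T/\ell_T\to1$. The shape of the shock density then has no first-order value. In particular, for $\sigma^2\ll T\ll\sigma^6$ the minimax error stays at $\rho/\sigma^2$ and does not fall with $T$.

The models used to prove (i) have standard normal $U$ and $V$, and their MCEs vary by only $O(\sigma^{-2})$.

## 4 Bias Estimation, Minimax Rates and Adaptive Inference

### 4.1 Estimating the Bias

For a density $f$, write $g_k=f^{(k)}/f$ and define

$$F_2[f]=(1,\ g_1,\ g_2,\ -g_1^2)',\qquad F_3[f]=(1,\ g_1,\ g_2,\ g_1^2,\ g_3,\ g_1g_2,\ -2g_1^3)'.$$

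Let $f$ be the density of $X$. Lemma A.3 shows that the $j$th conditional cumulant of $Y$ given $X$ is nearly linear in $F_j[f]$, and that the last coefficient is $(\gamma/\sigma)^j$. The other coefficients absorb the unknown higher moments of the noise.

This suggests the following procedure for $j\in\{2,3\}$ and a compact interval $I$.

1. Estimate $f$ by a kernel estimator $\widehat f$ with bandwidth $T^{-1/20}$ and a smooth, compactly supported kernel of order eight.
2. Sort the observations with $X_t\in I$ by $X_t$. Form disjoint consecutive triples, discarding at most two observations. Let $x_i$ be the smallest $X_t$ in triple $i$.
3. Within each triple, compute Fisher's statistics $K_{2,i}=\frac12\sum(Y_t-\overline Y_i)^2$ and $K_{3,i}=\frac32\sum(Y_t-\overline Y_i)^3$.
4. Regress $K_{j,i}$ on $F_j[\widehat f](x_i)$. Let $\widehat\Gamma_j$ be $\sigma^j$ times the last coefficient, or zero if the regression is undefined.

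The procedure takes $\sigma$ and $I$ as given and makes no other use of $p$.

**Theorem 3.** *Let Assumptions 1–3 hold, let $T\ge\sigma^2$ and let $j\in\{2,3\}$. If the components of $F_j[p]$ are linearly independent on $I$, then uniformly over $\mathcal M_T$,*

$$\widehat\Gamma_j-\gamma^j=O_{\mathbb P}\left(\sigma^jT^{-1/2}+\sigma^{-1}\right).$$

The rank condition holds for a simple model of fat tails.

**Proposition 1.** *A standardized mixture of two normal densities with positive weights and unequal variances satisfies Assumption 2. For such a density, the components of $F_3[p]$ are linearly independent on every nondegenerate interval.*

### 4.2 Minimax Rates

Using the real cube root, define

$$\widehat\theta_{\rm BC}=\widehat\beta_{\rm ES}-\widehat\Gamma_3^{1/3}/\sigma^2.$$

**Corollary 1.** *Let Assumptions 1–3 hold and let the components of $F_3[p]$ be linearly independent on $I$. Then $\sigma^2R_T\to0$ if and only if $T/\sigma^6\to\infty$. Moreover,*

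$$R_T\asymp\begin{cases}\sigma^{-1}T^{-1/2},&T\le\sigma^2,\\ \sigma^{-2},&\sigma^2\le T\le\sigma^6,\\ \sigma^{-1}T^{-1/6},&\sigma^6\le T\le\sigma^8.\end{cases}$$

*OLS attains the first two rates, and $\widehat\theta_{\rm BC}$ attains the third.*

Hence the exponent six in Theorem 2(i) cannot be raised. Theorem 1 shows that the rank condition cannot be replaced by non-normality alone.

### 4.3 Adaptive Bias-Aware Inference

A fixed-length interval pays for the worst-case bias even when the policy variable is exogenous. We now ask whether a data-dependent length can avoid this cost.

**Definition 2.** A sequence of confidence intervals is *honest* if $\liminf_T\inf_{\mathcal M_T}\mathbb P(\theta\in\mathrm{CI}_T)\ge1-a$. It *adapts to exogeneity* if its length is $o_{\mathbb P}(\sigma^{-2})$ along every sequence of models in $\mathcal M_T$ with $U$ independent of $V$.

Call $p$ *generalized logistic* if, up to location and scale, it is proportional to $e^{\alpha_1x}(1+e^x)^{-\alpha_1-\alpha_2}$ for some $\alpha_1,\alpha_2>0$. This family contains the logistic and hyperbolic secant densities, as well as skewed densities.

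**Theorem 4.** *Let Assumptions 1–3 hold. An honest interval that adapts to exogeneity exists if and only if $T/\sigma^4\to\infty$ and $p$ is neither normal nor generalized logistic. In that case, for any sufficiently large $I$, one such interval is*

$$\left[\widehat\beta_{\rm ES}\pm\sigma^{-2}\left(|\widehat\Gamma_2|^{1/2}+\omega_T\right)\right],\qquad \omega_T=\left(\sigma^2T^{-1/2}+\sigma^{-1}\right)^{1/4}. \tag{4.1}$$

The half-length of (4.1) is $(|\gamma|+o_{\mathbb P}(1))/\sigma^2$. The interval therefore replaces the worst-case bias with the magnitude of the actual bias. For $\sigma^4\ll T\ll\sigma^6$ this magnitude can be learned, although in the worst case its sign cannot.

## 5 Empirical Implications

For the data of Nakamura and Steinsson (2018), CM report 106 announcements and a ratio of 32.43 between the variances of the surprise in announcement and control windows. This corresponds to $\sigma^2\approx31$, $\sigma^4\approx10^3$ and $\sigma^6\approx3\times10^4$.

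These figures omit constants that depend on $p$, so they indicate only orders of magnitude. They suggest that samples of FOMC announcements lie in the range where OLS with a bias-aware interval is optimal. Theorem 1 needs no such qualification, since it is exact at every $T$ and $\sigma$.

## 6 Conclusions

Under our regularity conditions, CM's use of second moments alone loses nothing in the worst case while the sample size is small relative to the cube of the variance ratio. Beyond that point the bias can be removed under a rank condition. For Student shocks, at least 97% of the bias bound remains at every sample size. We have not determined the minimax rate under the rank condition when $T>\sigma^8$, or classified all densities for which the sign of the bias can be learned.

# Supplemental Appendix

## A Mathematical Proofs

Assumptions 1–3 are in force except in the proofs of Theorem 1 and Proposition 1. Constants and order symbols are uniform over $\mathcal M_T$. Throughout, $Z'$ is standard normal and independent of all other variables.

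Write $H^2(Q,Q')=\int(\sqrt q-\sqrt{q'})^2$. The total variation distance (TV) between the $T$-fold products is at most $\sqrt T\,H(Q,Q')$. We start with three lemmas.

**Lemma A.1.** *Let $Z\sim\mathcal N(0,1)$ be independent of $e$. For $|\eta|\le1$, let $Q_\eta$ be the law of $(X,W)$, where $X=e+\eta Z$ and $W=Z+\eta s(X)$. Then*

$$H(Q_\eta,Q_0)\le C\eta^2,\qquad H(Q_\eta,Q_{-\eta})\le C|\eta|^3.$$

*Proof.* The map $(e,Z)\mapsto(X,W)$ is a composition of two shears. Hence $Q_\eta$ has density $q_\eta(x,w)=p(x-\eta z)\phi(z)$, where $z=w-\eta s(x)$ and $\phi$ is the standard normal density.

Put $G=1+|w|+|s(x)|$ and evaluate $s$ and $s'$ at $x$. Since $s'$ and $s''$ are bounded, Taylor's theorem gives

$$\begin{aligned}\log\frac{q_\eta}{q_0}&=-\eta zs+\tfrac12\eta^2z^2s'+O(|\eta z|^3)+\eta ws-\tfrac12\eta^2s^2\\&=\tfrac12\eta^2(s^2+w^2s')+O(|\eta|^3G^3).\end{aligned}$$

The leading term is even in $\eta$. Therefore $|\log(q_\eta/q_0)|\le C\eta^2G^3$ and $|\log(q_\eta/q_{-\eta})|\le C|\eta|^3G^3$.

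Let $A=\sup|s'|$. Integrating $p(x+u)\ge p(x)\exp(us(x)-Au^2/2)$ over $x$ gives $\mathbb E\exp(us(e))\le\exp(Au^2/2)$. So $s(e)$ has all moments. Since $|s(X)|\le|s(e)|+A|Z|$, the integral $\int G^6q_\eta$ is bounded over $|\eta|\le1$. Both claims now follow from

$$(\sqrt q-\sqrt{q'})^2\le\tfrac14(q+q')\log^2(q/q').\qquad\square$$

**Lemma A.2.** *We have $\widehat\beta_{\rm ES}-\theta=\gamma\sigma^{-2}+O_{\mathbb P}(\sigma^{-1}T^{-1/2}+\sigma^{-4})$. If $\delta_T\to0$ and $T=O(\sigma^2)$, then*

$$\sigma\sqrt T(\widehat\beta_{\rm ES}-\theta)=\frac{\gamma\sqrt T}{\sigma}+\frac1{\sqrt T}\sum_te_tU_t+o_{\mathbb P}(1).$$

*Proof.* The quantity $\sigma(\widehat\beta_{\rm ES}-\theta)$ is the sample covariance of $X$ and $U+r(D)$ divided by the sample variance of $X$. Both variables have mean zero. Also $\mathbb E[X(U+r)]=\gamma/\sigma$, and $\mathbb E[(1+X^2)(U+r)^2]$ and $\mathbb EX^4$ are bounded.

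By Chebyshev's inequality, the numerator is $\gamma/\sigma+O_{\mathbb P}(T^{-1/2})$ and the denominator is $1+O_{\mathbb P}(T^{-1/2}+\sigma^{-2})$. This gives the first claim. For the second, the product of the sample means is $O_{\mathbb P}(1/T)$, and $X(U+r)-eU=VU/\sigma+Xr$ has mean $\gamma/\sigma$ and vanishing variance. $\square$

Give $g_k$ *weight* $k$, and give a product the sum of the weights of its factors.

**Lemma A.3.** *Let $f$ be the density of $X$, and let $\kappa_j(x)$ be the $j$th cumulant of $U$ given $X=x$. For $j\in\{2,3\}$, uniformly over $x\in I$,*

$$\kappa_j(x)=F_j[f](x)'\pi_j+O(\sigma^{-j-1}).$$

*The coefficient on a component of weight $k$ is $O(\sigma^{-k})$, and the last coefficient equals $(\gamma/\sigma)^j$.*

*Proof.* Put $\epsilon=1/\sigma$ and $M_l(x)=\mathbb E[U^lp(x-\epsilon V)]$. Then $f=M_0$, and $N_l=M_l/f$ is the $l$th conditional moment of $U$. For $l\le3$, Taylor's theorem and the moment bounds give

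$$M_l=\sum_{k=0}^3\frac{(-\epsilon)^k}{k!}\,\mathbb E(U^lV^k)\,p^{(k)}+O(\epsilon^4). \tag{A.1}$$

Since $\mathbb EV=0$, the same argument gives, up to errors $O(\epsilon^4)$,

$$\begin{aligned}f&=p+\tfrac12\epsilon^2\mathbb E(V^2)p''-\tfrac16\epsilon^3\mathbb E(V^3)p''',&\epsilon^2f''&=\epsilon^2p'',\\ \epsilon f'&=\epsilon p'+\tfrac12\epsilon^3\mathbb E(V^2)p''',&\epsilon^3f'''&=\epsilon^3p'''.\end{aligned}$$

Solve this triangular system for the terms $\epsilon^kp^{(k)}$ and substitute in (A.1). For large $T$, $f$ is bounded away from zero on $I$. Hence

$$N_l=\mathbb EU^l-\epsilon\,\mathbb E(U^lV)g_1+\epsilon^2c_{l2}g_2+\epsilon^3c_{l3}g_3+O(\epsilon^4)$$

with bounded constants $c_{lk}$. In particular, $N_1$ has no constant term and begins with $-\epsilon\gamma g_1$.

Now expand $\kappa_2=N_2-N_1^2$ and $\kappa_3=N_3-3N_1N_2+2N_1^3$. To the stated orders, only components of $F_j[f]$ appear. In $\kappa_2$, the monomial $g_1^2$ arises only from $-N_1^2$. In $\kappa_3$, the monomial $g_1^3$ arises only from $2N_1^3$. This gives the last coefficients. $\square$

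### A.1 Proof of Theorem 1

Put $k=(\nu+1)/2$. Let $Z$ be independent of $e$, with density proportional to $(\cosh z)^{-2k}$. Then $(1+\tanh Z)/2$ has the $\mathrm{Beta}(k,k)$ law and $2Z$ is its logit. Thus

$$\mathrm{Var}(\tanh Z)=\frac1{2k+1},\qquad\mathrm{Var}(Z)=\frac{\psi'(k)}2,\qquad\mathbb E(Z\tanh Z)=\frac1{2k},$$

where the last identity follows by integration by parts. So $V=\sqrt{\nu+2}\,\tanh Z$ has unit variance and $\mathrm{Corr}(Z,V)=\rho_\nu$.

The function $J(k)=k^{-1}+\frac12k^{-2}+\frac16k^{-3}$ satisfies

$$J(k)-J(k+1)=k^{-2}+\tfrac16k^{-3}(k+1)^{-3}.$$

Summing gives $\psi'(k)=\sum_{i\ge0}(k+i)^{-2}<J(k)$. Hence $\rho_\nu^{-2}<1+1/(3k(2k+1))$. The stated bound follows from $(1+x)^{-1/2}\ge1-x/2$.

Set $\tau=\sigma\sqrt{\nu-2}$, $c=\sqrt{\nu+2}/\tau$ and $S=D/\tau$. Then $S=\xi+c\tanh Z$, where $\xi=e/\sqrt{\nu-2}$ has density proportional to $(1+x^2)^{-k}$. The density of $(S,Z)$ is therefore proportional to

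$$\left[\cosh^2z+(x\cosh z-c\sinh z)^2\right]^{-k}.$$

Four times the expression in brackets equals

$$\{1+(x-c)^2\}e^{2z}+2(1+x^2-c^2)+\{1+(x+c)^2\}e^{-2z}.$$

Define

$$h(x)=\frac12\log\frac{1+(x+c)^2}{1+(x-c)^2}.$$

The reflection $z\mapsto h(x)-z$ exchanges the first and third terms and preserves Lebesgue measure. Hence

$$(S,Z)\overset d=(S,\,h(S)-Z). \tag{A.2}$$

Let $\mu=\rho/(\rho_\nu\sqrt{\mathrm{Var}(Z)})$. Both models use the same $e$ and $V$, with

$$U^\pm=\pm\mu Z+\sqrt{1-\rho^2/\rho_\nu^2}\;Z',\qquad m^+(d)=bd,\qquad m^-(d)=bd+\mu h(d/\tau).$$

By (A.2), they generate the same law of $(D,Y)$. Since $Z$ is symmetric, $U^+$ and $U^-$ have the same law, and it has unit variance. Also $\mathbb E(U^\pm V)=\pm\rho$, so (2.3) gives the two values of $\theta$.

Finally, $h'(x)$ is the difference between the values of the 1-Lipschitz function $y/(1+y^2)$ at $x+c$ and $x-c$. Thus $|(m^-)'-b|\le2\mu c/\tau\le C_\nu\sigma^{-2}$. $\square$

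### A.2 Proof of Theorem 2

We use two facts. First, for any constant $b$,

$$\sup|m'-b|=O(\sigma^{-2})\quad\Longrightarrow\quad\mathbb E[(1+X^2)r(D)^2]\le\delta_T\ \text{ for large }T. \tag{A.3}$$

Indeed, (2.2) gives $\theta-b=O(\sigma^{-2})$, so $\sup|r'|=O(\sigma^{-2})$. As $\mathbb Er(D)=0$, we obtain $|r(D)|\le C\sigma^{-1}(1+|X|)$. The expectation in (A.3) is then $O(\sigma^{-2})=o(\delta_T)$.

Second, for two models in $\mathcal M_T$ with estimands $\theta$ and $\theta'$,

$$\mathrm{TV}<1-2a\quad\Longrightarrow\quad R_T\ge|\theta-\theta'|/2. \tag{A.4}$$

Otherwise the two coverage events would be disjoint, while their probabilities under one model would sum to at least $2(1-a)-\mathrm{TV}>1$.

For $|\lambda|\le1$ and $Z$ as in Lemma A.1, define the model $M(\lambda,b)$ by

$$V=\lambda Z,\qquad U=\rho Z+\sqrt{1-\rho^2}\,Z',\qquad m(d)=bd+\rho\eta\,s(d/\sigma),\qquad\eta=\lambda/\sigma.$$

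By (A.3), it belongs to $\mathcal M_T$ for $|b|\le1$ and large $T$. Integration by parts gives $\mathbb E[e\,s(e)]=-1$, and $s$ is Lipschitz. Hence

$$\theta=b+\frac{\rho\lambda\,\mathbb E[Xs(X)]}{\sigma^2+\lambda^2}=b-\frac{\rho\lambda}{\sigma^2}(1+o(1)). \tag{A.5}$$

In this model $D=\sigma X$ and $Y=b\sigma X+\rho W+\sqrt{1-\rho^2}\,Z'$. The data are thus a randomized function of $(X,W)\sim Q_\eta$, and the function does not involve $\lambda$. Let $P_{\lambda,b}$ be the law of the sample. Lemma A.1 yields

$$\mathrm{TV}(P_{\lambda,b},P_{0,b})\le C\sqrt T\,\lambda^2\sigma^{-2},\qquad\mathrm{TV}(P_{\lambda,b},P_{-\lambda,b})\le C\sqrt T\,|\lambda|^3\sigma^{-3}. \tag{A.6}$$

*Part (iii).* Apply (A.4)–(A.6) to $M(\pm\lambda,0)$ with $\lambda=c_0\min\{1,\sigma T^{-1/6}\}$ and $c_0$ small.

*Part (i).* Passing to a subsequence, suppose $B_T\to B\in[0,\infty]$. If $B=\infty$, apply (A.4)–(A.6) to $M(\pm1,0)$. This gives $R_T\ge(1-o(1))\rho/\sigma^2$, and $\rho/\sigma^2\sim\ell_T$.

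Let $B<\infty$. Since $a<1/2$, we have $\mathrm{cv}(B)>B$. If the claim fails, there are $B<\ell<\ell'<\mathrm{cv}(B)$ and, along a subsequence, estimators $\widehat u$ such that

$$\mathbb P(|\widehat u-\sigma\sqrt T\theta|\le\ell)\ge1-a\quad\text{throughout }\mathcal M_T.$$

Take $b=u/(\sigma\sqrt T)$. By (A.5) and the first bound in (A.6), for each fixed $u$ and $\lambda=\pm1$,

$$\liminf_TP_{0,b}\left(|\widehat u-(u-\lambda B)|\le\ell'\right)\ge1-a. \tag{A.7}$$

Under $P_{0,b}$ we have $X=e$ and $Y=uX/\sqrt T+U$, with $U$ standard normal. Draw $u\sim\mathcal N(0,A^2)$ and an independent uniform sign $\lambda$. Up to a shift, the posterior of $u-\lambda B$ is an equal mixture of $\mathcal N(\pm B,v_T)$, where

$$v_T=\Big(A^{-2}+T^{-1}\sum_t X_t^2\Big)^{-1}.$$

Because $\ell'>B$, the density of this symmetric mixture is at least as large at $\ell'-x$ as at $\ell'+x$, for every $x\ge0$. So the centered interval has the largest posterior probability among intervals of half-length $\ell'$. Fatou's lemma, (A.7) and the law of large numbers now give

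$$1-a\le\mathbb P\left(|(1+A^{-2})^{-1/2}\mathcal Z+B|\le\ell'\right).$$

Letting $A\to\infty$ contradicts $\ell'<\mathrm{cv}(B)$.

*Part (ii).* Suppose coverage fails along a subsequence of models, and assume again that $B_T\to B$. If $B=\infty$, Lemma A.2 gives $\sigma^2|\widehat\beta_{\rm ES}-\theta|\le\rho+o_{\mathbb P}(1)$, so coverage tends to one.

If $B<\infty$, then $\delta_T\to0$. By Lemma A.2 and Lyapunov's theorem, along a further subsequence $\sigma\sqrt T(\widehat\beta_{\rm ES}-\theta)$ converges in law to $\mathcal N(B',v)$ with $|B'|\le B$ and $0\le v\le1$. As $\mathrm{cv}(B)>B$, the limiting coverage is at least

$$\mathbb P(|\mathcal Z+B|\le(1+\varepsilon)\mathrm{cv}(B))>1-a.$$

Both cases are contradictions. $\square$

### A.3 Proof of Theorem 3

*Step 1: the regressors.* Each derivative of $f$ is bounded uniformly over $\mathcal M_T$ and converges uniformly to the corresponding derivative of $p$. Thus $\widehat f^{(k)}$ has bias $O(T^{-2/5})$ and variance $O(T^{-1+(2k+1)/20})$. The inequality $\sup_Iu^2\le C\int_I(u^2+u'^2)$ then gives

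$$\sup_I|\widehat f^{(k)}-f^{(k)}|=O_{\mathbb P}\left(T^{-2/5}+T^{-1/2+(2k+3)/40}\right).$$

Write $\widehat F=F_j[\widehat f]$. It follows that a component of $\widehat F$ with weight $k\in\{1,2,3\}$ has uniform estimation error $O_{\mathbb P}(T^{-(4-k)/8})$ on $I$.

Let $n$ be the number of triples and $d_i$ the range of $X$ in triple $i$. Then $3n/T\to\int_Ip$ in probability, and $\sum_id_i\le|I|$. So the average of a Lipschitz function over the $x_i$ differs by $O_{\mathbb P}(1/T)$ from its average over all $X_t\in I$. Consequently

$$\widehat G=\frac1n\sum_i\widehat F(x_i)\widehat F(x_i)'\ \overset{\mathbb P}\longrightarrow\ \frac{\int_IF_j[p]F_j[p]'\,p}{\int_Ip}.$$

The limit is positive definite by the rank condition.

*Step 2: the responses.* Divide $I$ into $O(\sigma)$ cells with lengths between $1/(8\sigma)$ and $1/(4\sigma)$. Since $T\ge\sigma^2$, the probability that some cell contains no observation is at most $C\sigma\exp(-cT/\sigma)\to0$. We may therefore assume that $\sigma d_i\le1$ for all $i$.

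Condition on $X_1,\dots,X_T$, so that the outcomes are independent. The formula $N_l=M_l/f$ shows that $N_1,N_2,N_3$ are uniformly Lipschitz on $I$ and that $N_6$ is uniformly bounded there.

Subtracting $m(\sigma x_i)$ from the outcomes in triple $i$ leaves $K_{j,i}$ unchanged. Each outcome then equals $U_t$ plus a constant of size at most $L\sigma d_i$. Its first three conditional moments are therefore within $O(\sigma d_i)$ of those of $U$ given $X=x_i$. For three i.i.d. observations, $K_{j,i}$ is unbiased for the $j$th cumulant. Hence

$$K_{j,i}=\kappa_j(x_i)+O(\sigma d_i)+\xi_i,$$

where the $\xi_i$ are conditionally independent and centered, with bounded variances.

*Step 3: the regression.* Lemma A.3 and the preceding steps give $K_{j,i}=\widehat F(x_i)'\pi_j+\xi_i+\zeta_i$, where

$$\frac1n\sum_i|\zeta_i|=O_{\mathbb P}\left(\sigma^{-j-1}+\frac\sigma T+\sum_{k=1}^j\sigma^{-k}T^{-(4-k)/8}\right).$$

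Here $\sigma/T\le T^{-1/2}$, and each term in the last sum is at most $\sigma^{-4}+T^{-1/2}$. The regressors depend only on the $X_t$ and are uniformly bounded with probability tending to one. The regression coefficients therefore satisfy

$$\widehat\pi_j-\pi_j=\widehat G^{-1}\frac1n\sum_i\widehat F(x_i)(\xi_i+\zeta_i)=O_{\mathbb P}(T^{-1/2}+\sigma^{-j-1}).$$

Multiplying the last coordinate by $\sigma^j$ completes the proof. $\square$

### A.4 Proof of Proposition 1

Write $p=p_1+p_2$, where the $p_i$ are weighted normal densities and $p_1$ has the larger variance. Then $\log p=\log p_1+\log(1+p_2/p_1)$, and $\log(p_2/p_1)$ is a strictly concave quadratic. All derivatives of $\log(1+p_2/p_1)$ are therefore bounded, and Assumption 2 follows.

Put $w=p_2/p$. Then $p^{(k)}/p=A_k+wC_k$, where

$$A_k=p_1^{(k)}/p_1,\qquad C_k=p_2^{(k)}/p_2-A_k$$

are polynomials. Since the variances differ, $C_k$ has degree exactly $k$.

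A linear relation among the components of $F_3[p]$ on an interval extends to $\mathbb R$ by analyticity. The function $w$ is positive and decays faster than any power of $x$. So the polynomial multiplying each power of $w$ in the relation must vanish.

The power $w^3$ forces the coefficient on $g_1^3$ to be zero. The power $w^2$ then eliminates $g_1^2$ and $g_1g_2$, because $C_1^2$ and $C_1C_2$ have different degrees. The power $w$ eliminates $g_1,g_2,g_3$ in the same way. The constant must then be zero. $\square$

### A.5 Proof of Corollary 1

The lower bounds follow from Theorem 2(i) when $T\le\sigma^2$, and from Theorem 2(iii) otherwise. Lemma A.2 gives the first two upper bounds.

For $T\ge\sigma^6$, combine Lemma A.2 and Theorem 3 with $|x^{1/3}-y^{1/3}|\le2|x-y|^{1/3}$. This yields

$$\widehat\theta_{\rm BC}-\theta=O_{\mathbb P}\left(\sigma^{-1}T^{-1/6}+\sigma^{-7/3}\right).$$

The first term dominates when $T\le\sigma^8$. Both terms are $o(\sigma^{-2})$ when $T/\sigma^6\to\infty$. If instead $T/\sigma^6$ is bounded along a subsequence, Theorem 2(iii) keeps $\sigma^2R_T$ away from zero along it. $\square$

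### A.6 Proof of Theorem 4

*Sufficiency.* We first show that $F_2[p]$ has linearly independent components on some compact interval, unless $p$ is normal or generalized logistic.

Suppose it does not. The spaces of linear relations on $[-n,n]$ are nested, nonzero and finite-dimensional, so some relation holds on all of $\mathbb R$. The function $s$ is continuous and nonconstant, so $1,s,s^2$ are linearly independent. The relation must therefore involve $p''/p=s'+s^2$. Hence $s'=Q(s)$ for a polynomial $Q$ of degree at most two.

By uniqueness for this differential equation, $s$ never meets a root of $Q$, so it is strictly monotone. It is decreasing, because a density on $\mathbb R$ cannot be log-convex.

If $s$ is unbounded, boundedness of $s'$ forces $Q$ to be constant, and $p$ is normal. Otherwise the limits $s_-=s(-\infty)>s_+=s(\infty)$ are roots of $Q$. Then $y=(s_--s)/(s_--s_+)$ solves $y'=\tau y(1-y)$ for some $\tau>0$. Solving and integrating gives

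$$p(x)\propto e^{s_-x}\left(1+e^{\tau(x-x_0)}\right)^{-(s_--s_+)/\tau}.$$

Integrability requires $s_->0>s_+$, so $p$ is generalized logistic.

Outside these families, Theorem 3 applies with $j=2$ and any sufficiently large $I$. If $T/\sigma^4\to\infty$, then $\omega_T\to0$. Theorem 3 and Lemma A.2 give

$$|\widehat\Gamma_2|^{1/2}=|\gamma|+O_{\mathbb P}(\omega_T^2),\qquad\sigma^2(\widehat\beta_{\rm ES}-\theta)=\gamma+O_{\mathbb P}(\omega_T^4).$$

Thus the coverage of (4.1) tends to one uniformly, and its length is $o_{\mathbb P}(\sigma^{-2})$ when $\gamma=0$.

*Necessity.* It suffices to find, along a subsequence, pairs of models in $\mathcal M_T$ with three properties: one model has $U$ independent of $V$, the estimands differ by at least a fixed multiple of $\sigma^{-2}$, and $\limsup\mathrm{TV}<1-2a$. Under the exogenous model, an honest interval then contains both estimands with probability at least $1-2a-\mathrm{TV}-o(1)$, so it cannot adapt.

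*Case 1: $T/\sigma^4$ is bounded along a subsequence.* Use $M(0,0)$ and $M(\lambda,0)$ with a small fixed $\lambda>0$, and apply (A.5)–(A.6).

*Case 2: $p$ is normal.* Take $m=0$, and let $(U,V)$ be standard bivariate normal with correlation $\rho$. The data have the same law when $m(d)=\rho d/\sigma_D^2$ and $U\sim\mathcal N(0,1-\rho^2/\sigma_D^2)$ is independent of $V$. The estimands are $0$ and $\rho/\sigma_D^2$.

*Case 3: $p$ is generalized logistic.* Then $p$ is the density of $(\xi-\mathbb E\xi)/\tau$, where $\xi$ has density proportional to $e^{\alpha_1x}(1+e^x)^{-\alpha_1-\alpha_2}$ and standard deviation $\tau$. Put $c=\tau/\sigma$. Let $(S,Z)$ have density proportional to

$$e^{\alpha_1(x+z)}\left(1+e^{x+c}+e^{z+c}+e^{x+z}\right)^{-\alpha_1-\alpha_2}.$$

This function is dominated by its value at $c=0$. So as $T\to\infty$, the pair $(S,Z)$ converges in law, with all moments, to two independent copies of $\xi$.

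The term in parentheses equals $(1+e^{z+c})(1+e^{x-h(z)})$, where

$$h(z)=\log\cosh\frac{z+c}2-\log\cosh\frac{z-c}2.$$

Hence $S-h(Z)$ has the law of $\xi$ and is independent of $Z$. By symmetry, $Z-h(S)$ has the law of $\xi$ and is independent of $S$. Also $|h|\le c$, $|h'|\le c/2$ and $h(z)/c\to\tanh(z/2)$.

Set

$$e=\frac{S-h(Z)-\mathbb E\xi}{\tau},\qquad V=\frac{h(Z)-\mathbb Eh(Z)}{c}.$$

Then $D=(S-\mathbb ES)/c$, $\mathbb EV^2\le1$ and $\mathbb EV^8\le64$. Let $\xi'$ be a copy of $\xi$ that is independent of everything else, and consider the two models

$$\begin{aligned}m(d)&=0,&U&=\mu(Z-\mathbb EZ)+Z'/2;\\ m(d)&=\mu\{h(cd+\mathbb ES)-\mathbb Eh(S)\},&U&=\mu(\xi'-\mathbb E\xi')+Z'/2.\end{aligned}$$

For a small fixed $\mu>0$, both satisfy the moment and correlation bounds. Since $|m'|\le\mu c^2/2$, (A.3) places both in $\mathcal M_T$ for large $T$.

The two models generate the same data because $(S,Z)\overset d=(S,h(S)+\xi')$, and the second is exogenous. By (2.3), their estimands differ by $\mu\,\mathrm{Cov}(Z,V)/\sigma_D^2$. Finally, $\mathrm{Cov}(Z,V)\to\mathrm{Cov}(\xi,\tanh(\xi/2))>0$. $\square$
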